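\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Regret}{\operatorname{Reg}}

\title{\bf The Price of False Discovery Control in Online Treatment Selection:
A Stratification Law and the Critical Size of the Historical Trial}
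\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are seen only under the assigned treatment, every exploratory
treatment is a possible false discovery. We determine how much this slows
learning. Suppose that the historical trial has a fixed size, and that false
discoveries may exceed a fraction $\alpha$ of the treated units by at most a
fixed allowance. For every class of treatment rules and every covariate
distribution, we prove that the number of arrivals needed to compete with the
class is polynomially equivalent, up to a change of accuracy, to the least
number of strata on which all its rules are nearly constant. Thus no method is
more than polynomially faster than one that regards the strata as unrelated
populations. For a VC class, the worst-case learning time is exponential in the
\emph{dual} VC dimension. It is at most linear in the ordinary dimension if
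either the error constraint or the feedback restriction is dropped, and the gap
can be doubly exponential. We then find how much historical information removes
this obstacle in a $d$-dimensional Gaussian linear model with horizon $T$. There
is a sharp boundary, with explicit constants, at the scale $d/\log(T/d)$. Below
it, a valid procedure treats almost nobody. Above it, the oracle is attainable.
\end{abstract}

\section{Introduction}

A program that offers a treatment to arriving individuals usually has to learn
whom to treat from those it has already treated. When an unsuccessful treatment
is costly, a natural aim is to treat as many individuals as possible while
keeping the proportion of failures among them below a level $\alpha$.
\citet{gu2026} recently cast this task as online multiple testing. A treatment
is a discovery, and the discovery is false if the outcome does not exceed a
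covariate-specific reference derived from the control distribution. Their
procedure starts from a historical trial, explores at random with a decaying
probability, and controls the false discovery rate (FDR) in the limit.

What separates this problem from a contextual bandit is that exploratory
treatments count as discoveries. A limiting guarantee does not register this
feature, because any $o(T)$ failed experiments are negligible at horizon $T$.
Accordingly, the lower bound of \citet{gu2026} comes from a prescribed
estimation accuracy, and they observe that it survives the removal of the FDR
restriction. They leave open both finite-sample control and the way in which
error control and learning constrain each other. In particular, their results do
not say whether false discovery control makes anything harder to learn.

There is reason to expect that it does. Require that the number of false
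discoveries exceed $\alpha$ times the number of treatments by at most an
allowance $w$, as in alpha-investing \citep{foster2008}. A successful treatment
then earns $\alpha$, and a failure costs $1-\alpha$. Experiments must be paid
for by successes, and successes require knowing whom to treat. Unless the
historical trial is large, a procedure has to break this circle with the few
outcomes that its allowance can buy. Its only other resource is time, since it
may pass over many arrivals and wait for promising ones.

In this paper, we determine how long it must wait. The answer differs sharply
from the usual sample complexity of policy learning. Suppose, for instance, that
the response depends linearly on one unknown biomarker among $d$ independent
ones. Then $O(\log d)$ experiments identify the biomarker. With a fixed
allowance and a fixed historical trial, however, the number of arrivals needed
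is exponential in $d$, as it is for an arbitrary Lipschitz function of all $d$
biomarkers. We show that this is an instance of a law that holds for every class
of treatment rules.

\subsection{Related Work}

Online testing procedures recycle an error budget that is replenished by
discoveries \citep{foster2008,javanmard2018,gang2023}. They receive a $p$-value
or a local false discovery rate before each decision, so evidence need not be
bought with discoveries. \citet{hao2026} add exploration to such procedures and
retain asymptotic FDR control. Feedback that is available only after a positive
decision goes back to apple tasting \citep{helmbold2000}. Without an error
constraint, a class of treatment rules can be learned at a rate governed by its
VC dimension, both offline \citep{kitagawa2018} and online
\citep{beygelzimer2011}.

The idea of paying for exploration out of the surplus of a reliable action is
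well established. It underlies incentivized exploration \citep{kremer2014} and
conservative bandits \citep{wu2016}. The closest work is \citet{keswani2024},
who use it to maintain an FDR constraint under selective labels. They assume an
initial classifier that already meets the constraint with a positive selection
rate. Safe linear bandits likewise start from known safe actions
\citep{amani2019}. We study the cost of finding such a starting point.
\citet{riou2022} analyze ruin from a finite budget without covariates.
\citet{saligrama2026} bounds the information available to uniformly safe
controllers, in a framework that need not cover cumulative violation budgets.
Under Bayesian incentive constraints, \citet{sellke2023} constructs a linear
bandit whose initial exploration takes exponential time. That is a single
instance under a different constraint. We know of no earlier characterization
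for arbitrary classes of rules.

Our lower bound uses the energy-increment method of weak regularity
\citep{frieze1999}. Its closest relative is the theorem of \citet{blais2019}
that properties testable from a constant number of random samples depend only on
averages over a bounded partition. Their bound on the number of parts is at
least doubly exponential in the number of sampled points. Here a procedure
inspects $T$ points and adaptively chooses which outcomes to see, and we need a
partition of size polynomial in $T$. That VC classes admit small, nearly
homogeneous partitions is known \citep{chazelle1989,lovasz2010}. What is new is
that such partitions are necessary for learning under false discovery control.
Our procedure for the linear model exploits an observation of
\citet{taylor1939}: a weak predictor can give a high success rate when very few
candidates are selected.

\subsection{Our contributions and paper organization}

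First, we characterize the learning time for every class of rules and every
covariate distribution (Theorem~\ref{thm:law}). The upper bound is attained by a
procedure that satisfies the error constraint at all times and on every sample
path. The lower bound applies even to procedures that control only the marginal
FDR at the final time.

Second, we show that the distribution-free learning time of a VC class is
exponential in its dual dimension (Corollary~\ref{cor:vc}). The slowdown needs
both the error constraint and partial feedback. It already occurs in a correctly
specified model with one active covariate (Corollary~\ref{cor:marker}).

Third, we let the historical trial and the allowance grow. In the Gaussian
linear model with an unknown control reference, we find the exact curve that
separates a vanishing treatment rate from oracle performance
(Theorem~\ref{thm:critical}).

Section~\ref{sec:problem} defines the criteria, and Section~\ref{sec:method}
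describes the stratified procedure. Section~\ref{sec:theory} states the main
results, and Section~\ref{sec:conclusion} discusses their limits. All proofs are
in Appendix~\ref{app:proofs}.

\section{Problem Formulation and Performance Criteria}
\label{sec:problem}

\subsection{Individualized treatment assignment}

We use the setting of \citet{gu2026}. The triples $(X_t,Y_t(0),Y_t(1))$ of
covariates and potential outcomes are i.i.d.\ with law $P$. The covariates take
values in a standard Borel space $\cX$ and have marginal law $P_X$. A procedure
sees $X_t$, chooses $A_t\in\{0,1\}$ using the past and independent
randomization, and then sees $Y_t(A_t)$. It may also use an independent
randomized trial from the same population. We condition on the assignments in
this historical trial and write $n$ for its number of treated units. The number
of historical controls is arbitrary.

Let $b_0(x)$ be the control reference, for example the conditional mean or
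median of $Y(0)$. Define the excess outcome, the null indicator and the local
null risk by
\[
 U_t=Y_t(1)-b_0(X_t),\qquad E_t=\ind\{U_t\le0\},\qquad
 \ell(x)=\Pbb(E_t=1\mid X_t=x).
\]
The numbers of online treatments and false discoveries are $R_t=\sum_{i\le t}A_i$
and $V_t=\sum_{i\le t}A_iE_i$, and $\FDR_T=\Ebb\{V_T/(R_T\vee1)\}$.

A \emph{rule} is a measurable function $g:\cX\to[0,1]$ giving the probability of
treatment. Its \emph{treatment rate} and \emph{surplus} are
\[
 H(g)=\Ebb\,g(X),\qquad \Delta(g)=\Ebb[g(X)\{\alpha-\ell(X)\}].
\]
The marginal FDR of $g$ is at most $\alpha$ exactly when $\Delta(g)\ge0$. The
oracle of \citet{gu2026} maximizes $H$ under this constraint. Under their
conditions it has the form $A_t^\star=\ind\{\ell(X_t)\le\lambda^\star\}$, and
their regret is
$\Regret_T=\Ebb\sum_{t\le T}|\ell(X_t)-\lambda^\star|\,|A_t-A_t^\star|$.

Unless stated otherwise, $P$ ranges over all laws with a given $P_X$ and a given
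conditional law of $Y(0)$. Thus $b_0$ is known and $\ell$ is arbitrary. Granting
this knowledge strengthens the lower bounds. The upper bound is extended to an
unknown reference in Proposition~\ref{prop:sfss}(b), and to an unknown $P_X$ in
Corollary~\ref{cor:vc}.

\subsection{False discovery control and learning time}

Fix a level $\alpha\in(0,1)$, an allowance $w\ge0$, an accuracy
$\eps\in(0,1/2)$ and a nonempty class $\cG$ of rules.

\begin{definition}[Validity]
A procedure is \emph{pathwise valid} if, on every sample path,
\begin{equation}\label{eq:pathwise}
 V_t\le\alpha R_t+w\qquad\text{for all }t.
\end{equation}
It is \emph{weakly valid at horizon $T$} if, for every $P$,
\begin{equation}\label{eq:weak}
 \Ebb V_T\le\alpha\,\Ebb R_T+w
 \qquad\text{or}\qquad
 \Pbb(V_T>\alpha R_T+w)\le\eps^2 .
\end{equation}
\end{definition}

Condition \eqref{eq:pathwise} keeps the false discovery proportion at or below
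$\alpha+w/R_t$, and it implies both parts of \eqref{eq:weak}. The first part of
\eqref{eq:weak} is the marginal FDR criterion of \citet{foster2008}.

\begin{remark}
Some allowance is unavoidable. Suppose that $n=0$ and $\FDR_T\le\alpha$ for
every $P$. Taking $\ell\equiv1$ gives $\Pbb(R_T>0)\le\alpha$. No treated outcome
is seen before the first treatment, so the same bound holds for every $\ell$,
however favorable.
\end{remark}

\begin{definition}[Learning time]
A procedure is \emph{$\eps$-efficient at horizon $T$} if
\[
 \Ebb R_T/T\ge H(g)-\eps
 \qquad\text{for every $P$ and every $g\in\cG$ with }\Delta(g)\ge\eps .
\]
The \emph{learning time} $T^\star$ is the least $T_0\ge1$ such that, for each
$T\ge T_0$, some procedure is weakly valid and $\eps$-efficient at horizon $T$.
We set $T^\star=\infty$ if there is no such $T_0$.
\end{definition}

The procedure may depend on $T$ and may use rules outside $\cG$.

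\subsection{The stratification number}

Let $\cC$ be a finite measurable partition of $\cX$, whose cells we call strata.
Write $g_\cC=\Ebb(g\mid\cC)$ for the rule obtained by averaging $g$ within each
stratum. For functions, $\|\cdot\|$ denotes the norm of $L_2(P_X)$.

\begin{definition}[Stratification number]
$K(\eps)$ is the least number of strata in a partition $\cC$ such that
$\|g-g_\cC\|\le\eps$ for all $g\in\cG$. It is infinite if no such partition
exists.
\end{definition}

One partition must serve all rules at once. Hence $K(\eps)$ can be large even
when $\cG$ is small and each of its rules is simple.

\section{Self-Financed Stratified Selection}
\label{sec:method}

Define the \emph{wealth} $W_t=w+\alpha R_t-V_t$, so that \eqref{eq:pathwise}
reads $W_t\ge0$. Algorithm~\ref{alg:sfss}, which we call \emph{self-financed
stratified selection} (SFSS), takes a partition into $K$ strata as input. It
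spends its allowance on finding one stratum with positive surplus, the
\emph{seed}. The cost of this search does not depend on $K$, because a constant
fraction of the population lies in such strata. The seed may be very small, but
treating it for long enough pays for a study of the whole population. We call a
rule \emph{stratified} if it is constant on each stratum.

\begin{algorithm}[ht]
\caption{Self-financed stratified selection (SFSS)}
\label{alg:sfss}
\begin{algorithmic}[1]
\REQUIRE Strata $S_1,\dots,S_K$; level $\alpha$; allowance $w$; accuracy $\eps$.
\STATE Set $\delta_0=\eps/20$, $J=\lceil2\eps^{-1}\log(1/\delta_0)\rceil$,
$k_0=\lceil32\eps^{-2}\log(2J/\delta_0)\rceil$,
$N=\lceil64K/(\eps\delta_0)^2\rceil$.
\STATE \emph{Safeguard.} At every time $t$, assign control if $W_{t-1}<1$. Also
assign control to each arrival that is not selected below.
\STATE \emph{Probe.} Record the strata of the first $J$ arrivals. For each
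recorded stratum in turn, treat the next $k_0$ arrivals in it. The seed is the
stratum whose probe has the largest average of $\alpha-E_t$.
\STATE \emph{Earn.} Treat the arrivals in the seed until the wealth is at least
$w+N$.
\STATE \emph{Learn.} Treat the next $N$ arrivals. Let $\widehat H(h)$ and
$\widehat\Delta(h)$ be the averages of $h(X_t)$ and $h(X_t)(\alpha-E_t)$ over
these units.
\STATE \emph{Deploy.} From then on, use a stratified rule $\widehat h$ that
maximizes $\widehat H$ subject to $\widehat\Delta\ge3\eps/4$. Take $\widehat h=0$
if there is none.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Guarantee for SFSS]
\label{prop:sfss}
There is a constant $C=C(\eps)$ such that the following hold whenever $w\ge C$.
\begin{enumerate}[(a)]
\item SFSS is pathwise valid. For every $P$, every $T$ and every stratified rule
$h$ with $\Delta(h)\ge\eps$,
\[
 \Ebb R_T\ge\{H(h)-\eps\}T-CK^2 .
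\]
\item Let $b_0$ be unknown. Suppose that the conditional density of $U$ is at
most $C_U$ on $[0,r]$, where $C_Ur\le\eps$. Suppose also that $N_b$ control
observations yield a function $\bar b$ which, with probability at least
$1-\delta$, satisfies $b_0\le\bar b\le b_0+r$ on $\cX$. Assign control to the
first $N_b$ arrivals, and then run SFSS with $\ind\{Y_t(1)\le\bar b(X_t)\}$ in
place of $E_t$. Then \eqref{eq:pathwise} holds with probability at least
$1-\delta$, and every stratified $h$ with $\Delta(h)\ge2\eps$ satisfies
\[
 \Ebb R_T\ge\{H(h)-\eps-\delta\}T-N_b-CK^2 .
\]
\end{enumerate}
\end{proposition}

An unknown reference thus adds only a waiting period, because controls cost no
wealth. In the H\"older model of \citet{gu2026} on $[0,1]^d$, a shifted
histogram estimate supplies $\bar b$. In that model $\ell$ is H\"older
continuous, and $\Delta(g)-\Delta(g_\cC)=\Ebb\{g(\ell_\cC-\ell)\}$ for every
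rule $g$. A fine grid therefore lets SFSS compete with all rules. A grid ignores
any further structure, such as linearity or sparsity, and one would expect a
procedure that uses such structure to start much sooner. The next section shows
that it cannot.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{The stratification law}

\begin{theorem}[Stratification law]
\label{thm:law}
Let $\eps'=30\{\eps/\min(\alpha,1-\alpha)\}^{1/2}$. There is a constant
$C=C(\alpha,\eps)$ such that the following hold for every $\cG$, $P_X$, $n$
and $w$.
\begin{enumerate}[(a)]
\item If $w\ge C$, then $T^\star\le C\,K(\eps/2)^2$. The bound is attained by a
pathwise valid procedure that uses neither the horizon nor the historical trial.
\item $2T^\star\ge K(\eps')^{\,c}$, where $c=\exp\{-C(1+n+w)\}$.
\end{enumerate}
\end{theorem}

The constants do not depend on the class, the covariate space or its dimension.
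Consider bounded $n$, as in the minimax optimality result of \citet{gu2026}, and
a fixed allowance $w\ge C$. Up to the change of accuracy, the theorem then says
that
\[
 \log T^\star\asymp\log K .
\]
Part (b) is a structural statement. If any valid procedure learns $\cG$ by time
$T$, then a single partition with polynomially many strata approximates every
rule in $\cG$. SFSS on that partition is at most polynomially slower.

The proof of (b) has three steps. Given a prior on $\cG$, we first refine a
partition until the residuals $g-g_\cC$ have small averages on all sets that are
large enough to be visited within the horizon, apart from a small exceptional
region. The number of refinements does not depend on $T$, and each one
multiplies the number of strata by $O(T)$. Next, we build a local null risk from
each residual. These alternatives cannot be told apart from a population in which
no rule has positive surplus, so a valid procedure must give up on them.
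Efficiency then forces the residuals to be small on average. Finally, we patch
the partitions obtained from different priors into one.

For example, let $X$ be uniform on $[0,1]^d$. The $d$ rules $\ind\{x_j\le1/2\}$
have $K(1/3)\ge e^{d/4}$, by Lemma~\ref{lem:bits}. The class of all rules that
are $1$-Lipschitz for the maximum norm has $K(\eps)\le\lceil1/\eps\rceil^d$. For
small $\eps$, both classes therefore have $\log T^\star\asymp d$. The lower
bound passes to every class that contains the first one, including sparse linear
rules and decision trees.

\subsection{VC classes and a correctly specified model}

Let $\cG$ be a countable class of $\{0,1\}$-valued rules with VC dimension
$1\le v<\infty$. Its \emph{dual VC dimension} is the largest $D$ such that some
$g_1,\dots,g_D\in\cG$ take all $2^D$ joint values on $\cX$. Assume $D\ge1$. Let
$T^\star_{\rm df}$ be the learning time when the same procedure must be valid and
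efficient for every $P_X$.

\begin{corollary}[Distribution-free learning time]
\label{cor:vc}
Suppose that $\eps'\le1/3$. There is $C=C(\alpha,\eps)$ such that the following
hold for $w\ge C$.
\begin{enumerate}[(a)]
\item $e^{-C(1+n+w)}\,D\le\log(2T^\star_{\rm df})\le CD$.
\item If $w\ge Cv$, or $n\ge Cv$, or $Y_t(1)$ is revealed after every decision,
then $T^\star_{\rm df}\le Cv$.
\end{enumerate}
Both upper bounds are attained by pathwise valid procedures.
\end{corollary}

Linear threshold rules on $\mathbb R^d$ have $v=d+1$ and $D=d$, so the slowdown
is exponential. The rules $\ind\{x_j\le1/2\}$ have $v\le\log_2d$ and $D=d$, so
the slowdown is doubly exponential. Applying (b) to the latter class also shows
that the exponent $c$ in Theorem~\ref{thm:law} must decay exponentially in both
$n$ and $w$.

Theorem~\ref{thm:law} requires validity for every $\ell$. The obstacle remains
when control at all times is required only within a known parametric family. Let
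$\kappa=\min(\alpha,1-\alpha)/3$, let $X$ be uniform on $[0,1]^d$, and set
\[
 \ell_j(x)=\alpha+\kappa(x_j-1/4),\qquad j=1,\dots,d.
\]
This is the score in the lower bound of \citet{gu2026}, with the active
coordinate hidden. Let $P_j$ have local null risk $\ell_j$, with $|U|$ uniform
on $(0,1)$ independently of $X$ and of the sign of $U$. The oracle treats the
half of the population with $x_j\le1/2$.

\begin{corollary}[One unknown biomarker]
\label{cor:marker}
There is $c=c(\alpha)>0$ with the following property. Let $d\to\infty$, with
$n+w\le c\log d$ and $T\le\exp(\sqrt d)$. If
$\max_j\Pbb_j(V_t>\alpha R_t+w\text{ for some }t\le T)\to0$, then
\[
 \frac1d\sum_{j=1}^d\Pbb_j(R_T\ge\log d)\longrightarrow0 .
\]
\end{corollary}

With a larger multiple of $\log d$ as the allowance, $O(\log d)$ arrivals suffice
to approach the oracle treatment rate. This follows from
Corollary~\ref{cor:vc}(b), applied to thresholds on single coordinates.

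\subsection{The critical size of the historical trial}

We now ask how large $n$ and $w$ must be for learning to succeed within a given
horizon. In the linear model this question has an exact answer. Let $\Phi$ and
$\varphi$ be the standard normal distribution function and density, and let
$z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{assumption}[Gaussian linear model]
\label{ass:linear}
Fix $\rho\in(0,1)$, $\mu<z_\alpha$ and $\sigma_0>0$, and put $\sigma^2=1-\rho$.
The covariates are $N(0,I_d)$, and
\[
 Y(0)=b_0(X)+\sigma_0e_0,\qquad Y(1)=b_0(X)+\mu+X^\top\gamma+\sigma e_1,
\]
where $e_0,e_1$ are standard normal and independent of $X$. The affine function
$b_0$ and the vector $\gamma$ are unknown, and $|\|\gamma\|^2-\rho|\le d^{-1/3}$.
As $d\to\infty$, we have $T/(d\log T)\to\infty$, $\log T=o(d)$ and $w\to\infty$.
Moreover,
\[
 \frac nm\to\nu\in[0,\infty),\qquad \frac wm\to\omega\in[0,\infty),
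 \qquad\text{where}\quad m=\frac d{2\log(T/d)} .
\]
\end{assumption}

The scale is chosen so that $U$ has limiting variance one, of which the
covariates explain the fraction $\rho$. The condition $\mu<z_\alpha$ says that
treating everyone would violate the target level. The oracle treats a fraction
of the population that converges to a limit in $(0,1)$. Define
\[
 \psi(u)=\Phi(-\mu-\rho\sqrt u)-\alpha,\qquad
 \nu^\star=\Big(\frac{z_\alpha-\mu}\rho\Big)^2,\qquad
 \omega^\star(\nu)=\int_\nu^\infty\{\psi(u)\}_+\,du .
\]
The function $\psi$ is decreasing and vanishes at $\nu^\star$. Call a sequence
of procedures \emph{asymptotically valid} if
$\sup_P\Pbb_P(V_t>\alpha R_t+w\text{ for some }t\le T)\to0$, where $P$ ranges
over the model.

\begin{theorem}[Critical size]
\label{thm:critical}
Suppose that Assumption~\ref{ass:linear} holds.
\begin{enumerate}[(a)]
\item If $\omega<\omega^\star(\nu)$, then every asymptotically valid sequence of
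procedures satisfies $\inf_P\Pbb_P(R_T>\nu^\star m)\to0$. In particular, its
worst-case regret is of order $T$.
\item If $\omega>\omega^\star(\nu)$ or $\nu>\nu^\star$, then some asymptotically
valid sequence satisfies $T^{-1}\sum_{t\le T}\Ebb|A_t-A_t^\star|\to0$ uniformly
in $P$. Consequently, $\Regret_T/T\to0$ and $\FDR_T\to\alpha$.
\end{enumerate}
\end{theorem}

When the allowance is negligible, the critical number of treated historical
units is
\[
 n^\star=\frac{(z_\alpha-\mu)^2}{2\rho^2}\cdot\frac d{\log(T/d)} .
\]
On the logarithmic scale, halving the trial squares the required ratio $T/d$.
Since $n^\star=o(d)$, a trial of this size yields a direction that is nearly
orthogonal to $\gamma$. It still suffices, because the most extreme arrivals in
that direction form a seed. More generally, $\psi(u)$ is the least expected loss
of wealth per treatment once $um$ outcomes have been seen, and
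$\omega^\star(\nu)$ is the total loss before this quantity changes sign. The
procedure in (b) attains this loss by treating only the most extreme arrivals,
and it postpones unselected treatment until it can pay for it.

For a numerical illustration, take $\alpha=0.1$ and $\mu=0$, and measure sizes in
units of $d/\{\rho^2\log(T/d)\}$. The critical trial has about $0.82$ treated
units, and it incurs about $0.33$ failures in excess of the target level. With no
trial, the critical allowance is about $0.088$.

\section{Conclusion}
\label{sec:conclusion}

Under partial feedback, finite-sample false discovery control changes which
problems are easy. With a fixed allowance and a fixed historical trial, a class
of rules can be learned quickly exactly when it can be replaced by a small
number of strata. Further structure helps only once enough outcomes are
available in advance, and in the linear model we have determined how many.

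Three limits of the results should be noted. The two parts of
Theorem~\ref{thm:law} have different accuracies and exponents, and their
constants are not meant for practical use. For a general class with growing $n$
and $w$, we have only the bounds of that theorem, and a characterization as
precise as Theorem~\ref{thm:critical} remains open. Finally,
Theorem~\ref{thm:critical} concerns control at all times, and the critical size
may be smaller when control is required only at the horizon.

\appendix

\section{Proofs of the Theoretical Results}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:sfss}}

\begin{lemma}[Wealth under a fixed rule]
\label{lem:wealth}
Suppose that a rule $g$ with $\Delta(g)>0$ is applied to all arrivals, and let
$y\ge0$. The probability that the wealth ever lies $y$ or more below its initial
value is at most $\exp\{-8y\Delta(g)/H(g)\}$. The expected number of arrivals
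until it has risen by $y$ is at most $(y+1)/\Delta(g)$.
\end{lemma}

\begin{proof}
The increments $\alpha-E$ at successive treatments are i.i.d., lie in an interval
of length one, and have mean $s=\Delta(g)/H(g)$. Hoeffding's lemma gives
$\Ebb e^{-8s(\alpha-E)}\le1$ for each of them. The first claim follows from
Ville's maximal inequality for nonnegative supermartingales. The second follows
from Wald's identity, since the overshoot is less than one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sfss}]
(a) A treatment lowers the wealth by less than one, so the safeguard gives
pathwise validity. Put $y=\log(1/\delta_0)/(2\eps)$ and assume $w\ge Jk_0+y+1$.
Write $p_j=P_X(S_j)$ and $s_j=\alpha-\Ebb\{\ell(X)\mid X\in S_j\}$. We first run
the algorithm without the safeguard and exclude seven events in turn, each of
probability at most $\delta_0$.

Since $\eps\le\Delta(h)\le\sum_jp_j(s_j)_+$, the strata with $s_j\ge\eps/2$ have
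total mass at least $\eps/2$. The first three events are as follows.
\begin{enumerate}[(i)]
\item No recorded stratum has $s_j\ge\eps/2$. This has probability at most
$e^{-J\eps/2}$.
\item Some recorded stratum has $p_j<\delta_0/(JK)$. Such strata have total mass
at most $\delta_0/J$.
\item Some probe average differs from its mean by more than $\eps/8$. By
Hoeffding's inequality, this has probability at most $2Je^{-k_0\eps^2/32}$.
\end{enumerate}
Outside these events, the seed has $s_j\ge\eps/4$ and $p_j\ge\delta_0/(JK)$. The
wealth is at least $y+1$ throughout the probes. We also exclude the following.
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item The wealth falls below one while earning. By Lemma~\ref{lem:wealth}, this
has probability at most $e^{-2y\eps}$.
\item Deployment starts after time $CK^2$. Outside (i)--(iii), the probes
contribute $O(K)$ to the expected starting time. Earning contributes at most
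$4JK(N+Jk_0+1)/(\eps\delta_0)=O(K^2)$, by Lemma~\ref{lem:wealth}, and learning
contributes $N$. Markov's inequality applies for large $C$.
\item The sum $\sum_j\{|(\widehat H-H)(\ind_{S_j})|+|(\widehat\Delta-\Delta)(\ind_{S_j})|\}$
exceeds $\eps/4$. Its expectation is at most
$2\sum_j\sqrt{p_j/N}\le2\sqrt{K/N}\le\eps\delta_0/4$.
\end{enumerate}
Outside (i)--(vi), $h$ is feasible for the empirical problem. Hence
$H(\widehat h)\ge H(h)-\eps/4$ and $\Delta(\widehat h)\ge\eps/2$. The wealth stays
at least $w$ during learning. The seventh event is that it falls below one during
deployment, and Lemma~\ref{lem:wealth} bounds its probability by $\delta_0$.

Without the safeguard, the expected number of treatments is therefore at least
$\{H(h)-\eps/4-6\delta_0\}T-CK^2$. The safeguard acts with probability at most
$7\delta_0$, which costs at most $7\delta_0T$. Since $\eps/4+13\delta_0<\eps$,
part (a) follows.

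(b) Condition on the first $N_b$ arrivals, and suppose that
$b_0\le\bar b\le b_0+r$. The substitute indicator is at least $E_t$, so the
safeguard implies \eqref{eq:pathwise}. Its conditional mean is at most
$\ell(X_t)+\eps$, so $h$ has surplus at least $\eps$ with respect to it. Apply (a)
to the remaining arrivals. The event that the band fails costs at most
$\delta T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

Recall that $\kappa=\min(\alpha,1-\alpha)/3$. For a measurable
$\ell:\cX\to[0,1]$, define a law $P_\ell$ as follows. Given $X$, the variable $U$
is independent of $Y(0)$. It is uniform on $(-1,0)$ with probability $\ell(X)$ and
uniform on $(0,1)$ otherwise. Its conditional density is thus at most one.

The first lemma limits the number of treatments when no rule has positive
surplus.

\begin{lemma}[Constant null risk]
\label{lem:null}
Let $\ell\equiv\alpha+\xi$ with $\xi>0$, and let $k\ge2w/\xi$. Under $P_\ell$,
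every procedure satisfies $\Ebb(V_T-\alpha R_T)=\xi\,\Ebb R_T$ and
\[
 \Pbb(R_t\ge k\text{ and }V_t\le\alpha R_t+w\text{ for some }t)\le e^{-\xi^2k/2}.
\]
\end{lemma}

\begin{proof}
The indicator $E_t$ has mean $\alpha+\xi$ and is independent of $A_t$ and the
past. This gives the identity. By Hoeffding's lemma,
$\exp[2\xi\{(\alpha+\xi)R_t-V_t\}-\xi^2R_t/2]$ is a supermartingale. On the
stated event, $(\alpha+\xi)R_t-V_t\ge\xi R_t-w\ge\xi R_t/2$, so the
supermartingale reaches $e^{\xi^2k/2}$. Apply Ville's inequality.
\end{proof}

The next lemma gives a condition under which $k$ selected outcomes cannot
distinguish a mixture from a constant null risk. By the \emph{stopped record} we
mean all data seen up to and including the $k$th online treated outcome, or up to
time $T$ if that comes first.

\begin{lemma}[Indistinguishability]
\label{lem:couple}
Let $\pi$ be a prior on a finite family $\{\ell_\theta\}$ of functions with values
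in $[\kappa,1-\kappa]$. Let $\ell_0\in[0,1]$ be a constant, and put
$\Lambda=\kappa^{-(n+k)}$. Suppose that every probability vector
$\pi'\le\Lambda\pi$ satisfies
\[
 P_X\Big\{x:\Big|\sum_\theta\pi'(\theta)\ell_\theta(x)-\ell_0\Big|>\zeta\Big\}\le q .
\]
Then, for every procedure, the laws of the stopped record under $P_{\ell_0}$ and
under the $\pi$-mixture are within $(n+T)q+(n+k)\zeta$ in total variation.
\end{lemma}

\begin{proof}
Regard the treated historical units as $n$ initial rounds with forced treatment.
Only the null indicators of treated units contribute a likelihood factor that
depends on $\theta$, and each such factor lies in $[\kappa,1]$. Until the record
stops, the posterior $\pi'$ therefore satisfies $\pi'\le\Lambda\pi$. Under the
mixture, the next treated unit is null with conditional probability
$\sum_\theta\pi'(\theta)\ell_\theta(X_t)$.

Couple the two experiments with the same covariates, control outcomes,
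magnitudes $|U_t|$ and internal randomization. While the records agree, couple
each observed null indicator maximally. In each of the $n+T$ rounds, $X_t$ is
independent of the current posterior, so it falls in the displayed set with
probability at most $q$. Outside that set, each of the at most $n+k$ observed
indicators causes a disagreement with probability at most $\zeta$. A union bound
completes the proof.
\end{proof}

We obtain such a family from an arbitrary prior on $\cG$ by removing everything
that a moderately fine partition explains. For a finitely supported prior $\pi$,
write $\mathcal E_\pi(\cC)=\int\|g-g_\cC\|^2\,d\pi(g)$, which lies in $[0,1/4]$.

\begin{lemma}[Regularity on small sets]
\label{lem:regular}
Let $\eta>0$ and let $M\ge1$ be an integer. There are a partition $\cC$ with at
most $(M+1)^{1/(4\eta^3)}$ strata and a set $B$ with $P_X(B)\le\eta$ such that
every measurable $S\subseteq B^c$ with $P_X(S)\ge1/M$ satisfies
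\begin{equation}\label{eq:regular}
 \int\{\Ebb(g-g_\cC\mid X\in S)\}^2\,d\pi(g)\le\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Start from the trivial partition. Given $\cC$, choose disjoint sets
$S_1,S_2,\dots$ of mass at least $1/M$ that violate \eqref{eq:regular}, until no
further one exists. At most $M$ sets are chosen. Let $B$ be their union, and stop
if $P_X(B)\le\eta$. Otherwise, let $\cC'$ be the common refinement of $\cC$ and
$\{B^c,S_1,S_2,\dots\}$. Each $S_j$ is a union of strata of $\cC'$. By
orthogonality and Jensen's inequality,
\begin{align*}
 \mathcal E_\pi(\cC)-\mathcal E_\pi(\cC')
 &=\int\|g_{\cC'}-g_\cC\|^2\,d\pi\\
 &\ge\sum_jP_X(S_j)\int\{\Ebb(g-g_\cC\mid X\in S_j)\}^2\,d\pi>\eta^3 .
\end{align*}
Replace $\cC$ by $\cC'$ and repeat. There are fewer than $1/(4\eta^3)$
refinements, and each multiplies the number of strata by at most $M+1$.
\end{proof}

The last lemma passes from one partition for each prior to one partition for the
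whole class.

\begin{lemma}[A common partition]
\label{lem:patch}
Let $\beta\in(0,1)$. Suppose that, for every finitely supported prior $\pi$ on
$\cG$, some partition with at most $K_0$ strata has $\mathcal E_\pi(\cC)\le\beta$.
Then $K(6\sqrt\beta)\le C_\beta K_0^2$, where $C_\beta$ depends only on $\beta$.
\end{lemma}

\begin{proof}
\textit{Step 1: construct a finite net.}
Let $\cN\subseteq\cG$ be finite, with pairwise distances above $4\sqrt\beta$.
Apply the hypothesis to the uniform prior on $\cN$. At least half of its members
satisfy $\|g-g_\cC\|\le\sqrt{2\beta}$. Their projections $g_\cC$ are more than
$\sqrt\beta$ apart, so the stratified functions $\lfloor g_\cC/\sqrt\beta\rfloor$
are distinct. Hence $|\cN|\le2(1+\beta^{-1/2})^{K_0}$. Fix a maximal such $\cN$.
Every member of $\cG$ is within $4\sqrt\beta$ of it.

\textit{Step 2: construct a random partition.}
As $\cC$ ranges over partitions with at most $K_0$ strata, the vectors
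$(\|g-g_\cC\|^2)_{g\in\cN}$ form a bounded set. Choose finitely many partitions
whose vectors approximate all others within $\beta$ in every coordinate. By von
Neumann's minimax theorem, there is a distribution $Q$ on these partitions with
$\Ebb_{\cC\sim Q}\|g-g_\cC\|^2\le2\beta$ for all $g\in\cN$.

\textit{Step 3: patch independent draws together.}
Put $\tau=\beta/(2+2\log|\cN|)$. Identify $\cX$ with a Borel subset of the real
line, and cut it at the $P_X$-quantiles of orders $\tau,2\tau,\dots$ below one.
The cut points and the open intervals that they delimit form at most $2/\tau+1$
pieces $I_i$. Each piece is a single point or has mass at most $\tau$. Draw
independent partitions $\cC_i\sim Q$, and let $\cC^\star$ divide each $I_i$
according to $\cC_i$. Conditional expectation is the best stratified
approximation, and it is exact on single points. Therefore
\[
 \|g-g_{\cC^\star}\|^2\le\sum_{i:\,P_X(I_i)\le\tau}\ \int_{I_i}(g-g_{\cC_i})^2\,dP_X .
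\]
For $g\in\cN$, the summands are independent, lie in $[0,\tau]$, and have total
mean at most $2\beta$. By the multiplicative Chernoff bound, the sum exceeds
$4\beta$ with probability at most $e^{-2\beta/(3\tau)}<1/|\cN|$. Some realization
thus has $\|g-g_{\cC^\star}\|\le2\sqrt\beta$ for all $g\in\cN$. The map
$g\mapsto g-g_{\cC^\star}$ is a contraction, so the error is at most $6\sqrt\beta$
on $\cG$. Finally, $|\cC^\star|\le K_0(2/\tau+1)\le C_\beta K_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(a) Run SFSS with accuracy $\eps/2$ on a partition attaining $K(\eps/2)$. If
$g\in\cG$ and $\Delta(g)\ge\eps$, then $H(g_\cC)=H(g)$ and
$\Delta(g_\cC)\ge\eps/2$. Proposition~\ref{prop:sfss}(a) gives
$\Ebb R_T\ge\{H(g)-\eps/2\}T-CK(\eps/2)^2$, which proves the claim after enlarging
$C$.

(b) Put $\beta=8\eps/\kappa$, so that $\beta\ge48\eps$ and $6\sqrt\beta\le\eps'$.
We may assume that $T^\star<\infty$. We may also assume that $\beta<1/4$, since
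otherwise $K(\eps')=1$. In particular, $\eps<\kappa$. Set
\[
 k=\Big\lceil\frac{w+2}{\eps^3}\Big\rceil,\qquad
 T=T^\star\vee\Big\lceil\frac k{\eps^2}\Big\rceil,\qquad
 M=\Big\lceil\frac{2(n+T)}{\eps^2}\Big\rceil,\qquad
 \eta=\frac{\eps^2}{(n+k)\sqrt\Lambda},
\]
where $\Lambda=\kappa^{-(n+k)}$. Fix a procedure that is weakly valid and
$\eps$-efficient at horizon $T$. Fix a finitely supported prior $\pi$ on $\cG$,
and take $\cC$ and $B$ from Lemma~\ref{lem:regular}. We show that
$\mathcal E_\pi(\cC)\le\beta$.

\textit{Step 1: construct the alternatives.}
Let $\ell_0=\alpha+\eps$, and define
\[
 r_g=(g-g_\cC)\ind_{B^c},\qquad \ell_g=\ell_0-\kappa r_g\in[\kappa,1-\kappa].
\]
Write $\Pbb_0$ and $\Pbb_g$ for probabilities under $P_{\ell_0}$ and $P_{\ell_g}$.
For a probability vector $\pi'\le\Lambda\pi$, put $\bar r=\int r_g\,d\pi'$. The
set $S=\{\bar r>\eta\sqrt\Lambda\}$ is contained in $B^c$. If $P_X(S)\ge1/M$,
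then Jensen's inequality and \eqref{eq:regular} give the contradiction
\[
 \eta^2\Lambda<\{\Ebb(\bar r\mid X\in S)\}^2
 \le\int\{\Ebb(r_g\mid X\in S)\}^2\,d\pi'\le\Lambda\eta^2 .
\]
The same argument applies to $-\bar r$. Lemma~\ref{lem:couple} therefore applies
with $\zeta=\eta\sqrt\Lambda$ and $q=2/M$, and it bounds the total variation
distance by $2\eps^2$.

\textit{Step 2: use validity.}
Apply Lemma~\ref{lem:null} with $\xi=\eps$. If the first part of \eqref{eq:weak}
holds under $P_{\ell_0}$, then $\Pbb_0(R_T\ge k)\le w/(\eps k)\le\eps^2$. If the
second part holds, then $\Pbb_0(R_T\ge k)\le\eps^2+e^{-1/\eps}\le2\eps^2$. The
event $\{R_T\ge k\}$ is determined by the stopped record, so Step~1 gives
\begin{equation}\label{eq:few}
 \int\frac{\Ebb_gR_T}T\,d\pi(g)\le\frac kT+4\eps^2\le5\eps^2 .
\end{equation}

\textit{Step 3: use efficiency.}
Suppose that $\mathcal E_\pi(\cC)>\beta$. Since $\|g-g_\cC\|^2\le1/4$, the rules
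with $\|g-g_\cC\|^2\ge\beta/2$ have prior mass at least $2\beta$. For such a rule,
\[
 \Ebb(gr_g)\ge\Ebb\{g(g-g_\cC)\}-P_X(B)\ge\beta/2-\eta\ge\beta/4 .
\]
Under $P_{\ell_g}$, its surplus is therefore
$\Delta(g)=\kappa\,\Ebb(gr_g)-\eps H(g)\ge\eps$. Moreover,
$H(g)\ge\|g\|^2\ge\beta/2$. Efficiency gives
$\Ebb_gR_T/T\ge\beta/2-\eps\ge\beta/4$. The left side of \eqref{eq:few} is then at
least $\beta^2/2>5\eps^2$, a contradiction.

\textit{Step 4: count the strata.}
The prior was arbitrary, so Lemma~\ref{lem:patch} gives
\[
 \log K(\eps')\le\log C_\beta+\frac{\log(M+1)}{2\eta^3}.
\]
For a constant $C=C(\alpha,\eps)$, we have $\eta^{-1}\le e^{C(1+n+w)}$ and
$\log(M+1)\le C(1+n+w)\log(2T^\star)$. Enlarging $C$ proves (b).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:vc} and~\ref{cor:marker}}

\begin{lemma}[Independent rules]
\label{lem:bits}
If $g_1,\dots,g_D\in\cG$ and $g_1(X),\dots,g_D(X)$ are independent fair bits, then
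$K(1/3)\ge e^{D/4}$.
\end{lemma}

\begin{proof}
Let $\cC$ approximate each $g_j$ within $1/3$, and let $Z$ be the stratum of $X$.
Write $I$ for mutual information. Independence and Pinsker's inequality give
\[
 \log|\cC|\ge\sum_jI\{Z;g_j(X)\}\ge2\sum_j\|(g_j)_\cC-\tfrac12\|^2
 =2\sum_j\big\{\tfrac14-\|g_j-(g_j)_\cC\|^2\big\}\ge\frac D4 .\qedhere
\]
\end{proof}

We use four standard facts about VC classes. Here $C_0$ is a universal constant.
\begin{enumerate}[(F1)]
\item $v<2^{D+1}$ \citep{assouad1983}.
\item A class of VC dimension $v\ge1$ has at most $(eN/v)^v$ restrictions to any
$N\ge v$ points (Sauer's lemma).
\item Consider a family of subsets of a finite probability space with VC
dimension at most $D'$, where $D'\ge1$. Some set of at most
$C_0(D'/\beta)\log(2/\beta)$ points meets every member whose probability exceeds
$\beta$ \citep{haussler1987,blumer1989}.
\item For a countable class of sets and an i.i.d.\ sample of size $N$, the
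expected uniform deviation of the empirical measure is at most
$C_0\{\log(2G)/N\}^{1/2}$ if the class has at most $G$ restrictions to any $N$
points. It is at most $C_0(v/N)^{1/2}$ if the class has VC dimension $v\ge1$
\citep[Chapters~3--4]{devroye2001}.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
(a) For the lower bound, let $P_X$ be uniform on $2^D$ points at which $D$ rules
take all their joint values. Apply Lemma~\ref{lem:bits} and
Theorem~\ref{thm:law}(b).

For the upper bound, put $\beta=\eps^3/32$. By (F2) applied to the dual class, the
sets $\{g:g(x)\ne g(x')\}$ have at most $(ej/D)^{2D}$ restrictions to any
$j\ge D$ rules. Their VC dimension is therefore below $10D$. By (F3), there is an
integer $j_0\le C_\beta D$ with the following property. For every finitely
supported prior $\pi$, some $j_0$ rules generate a partition $\cC$ in which any
two points $x,x'$ of the same stratum satisfy $\pi\{g:g(x)\ne g(x')\}\le\beta$.

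For a law $Q$ on $\cX$, let $e_Q(g,\cC)$ be the least value of $Q(g\ne h)$ over
stratified $\{0,1\}$-valued rules $h$. Draw a stratum according to $Q$, and then
two independent points from it. Since $\min(p,1-p)\le2p(1-p)$, the quantity
$e_Q(g,\cC)$ is at most the probability that $g$ separates these points. Hence
$\int e_Q(g,\cC)\,d\pi\le\beta$ for the partition above.

Assign control to the first $N_0$ arrivals, and let $Q$ be their empirical law.
There are finitely many restrictions of $\cG$ to this sample. The minimax theorem
therefore gives a random partition $\cC$, generated by $j_0$ rules, for which
$e_Q(g,\cC)$ has conditional mean at most $\beta$ for every $g\in\cG$. The Boolean
combinations of $j_0$ rules have at most $2^{2^{j_0}}(eN_0/v)^{vj_0}$ restrictions
to $N_0$ points. By (F1) and (F4), we may choose $N_0\le e^{CD}$ so that, for each
fixed $g$,
\[
 \Ebb\|g-g_\cC\|^2\le\Ebb\,e_{P_X}(g,\cC)\le2\beta .
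\]
Thus $\|g-g_\cC\|\le\eps/2$ with probability at least $1-\eps/4$. Now run SFSS on
$\cC$ with accuracy $\eps/2$. If $\Delta(g)\ge\eps$, then
Proposition~\ref{prop:sfss}(a) gives
$\Ebb R_T\ge\{H(g)-3\eps/4\}T-N_0-C4^{j_0}$, which proves the upper bound.

(b) In each case we can obtain $N=C'v$ i.i.d.\ pairs $(X,E)$ while retaining any
prescribed constant wealth. We do so by treating the first $N$ arrivals, by using
the historical trial, or by observing the first $N$ arrivals. For large $C'$,
(F4) shows that all $H(g)$ and $\Delta(g)$ are estimated within $\eps/8$ with
probability at least $1-\eps/4$. Deploy, with the safeguard, a rule of $\cG$ that
maximizes $\widehat H$ subject to $\widehat\Delta\ge3\eps/4$. If $\Delta(g)\ge\eps$
and the estimates are accurate, this rule has surplus at least $\eps/2$ and rate
at least $H(g)-\eps/4$. By Lemma~\ref{lem:wealth}, the safeguard then acts with
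probability at most $\eps/4$. Hence $\Ebb R_T\ge\{H(g)-3\eps/4\}T-N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:marker}]
Put $c_1=1/\{8\log(1/\kappa)\}$, $c=c_1\kappa/16$ and $k=\lfloor c_1\log d\rfloor$.
Let $\pi$ be uniform on $\{1,\dots,d\}$, and let $\ell_0=\alpha+\kappa/4$. Then
$\Lambda=\kappa^{-(n+k)}\le d^{1/4}$, so every $\pi'\le\Lambda\pi$ has
$\sum_j\pi'(j)^2\le d^{-3/4}$. We have
\[
 \sum_j\pi'(j)\ell_j(x)-\ell_0=\kappa\sum_j\pi'(j)(x_j-1/2).
\]
By Hoeffding's inequality, Lemma~\ref{lem:couple} applies with $\zeta=d^{-1/16}$
and $q=2\exp(-2d^{5/8})$. Its bound tends to zero.

For large $d$ we have $k\ge8w/\kappa$, so Lemma~\ref{lem:null} applies with
$\xi=\kappa/4$. Consider the event that the $k$th treatment occurs by time $T$ and
leaves the wealth nonnegative. Its probability tends to zero under $P_{\ell_0}$,
and hence under the mixture. The probability of negative wealth tends to zero by
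assumption. Thus $d^{-1}\sum_j\Pbb_j(R_T\ge k)\to0$, and $k\le\log d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:critical}}

Write $L=\log(T/d)$. Under Assumption~\ref{ass:linear}, we have $L\to\infty$,
$m\to\infty$ and $m=o(d)$. Norms of vectors are Euclidean.

\begin{proof}[Proof of Theorem~\ref{thm:critical}(a)]
Take $b_0=0$ and draw $\gamma\sim N(0,\rho I_d/d)$. By Chebyshev's inequality,
$\gamma$ belongs to the model with probability tending to one. We work under the
resulting mixture, in which the wealth stays nonnegative with probability tending
to one. Put $N=\lceil\nu^\star m\rceil$. Since $\omega^\star(\nu)>0$, we have
$\nu<\nu^\star$, and so $n<N$ eventually. It suffices to prove that
$\Pbb(R_T\ge N-n)\to0$.

\textit{Step 1: describe the posterior.}
Regard the treated historical units as $n$ initial rounds, so that there are at
most $2T$ rounds. Let $i_t$ be the number of treated outcomes seen before round
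$t$. Assignment probabilities do not depend on $\gamma$ given the data. The
posterior before round $t$ is therefore $N(\widehat\gamma_t,\Sigma_t)$, where
$\Sigma_t^{-1}=dI_d/\rho+\sigma^{-2}\sum_{j<t}A_jX_jX_j^\top$. Put
\[
 v_t=X_t^\top\Sigma_tX_t,\qquad s_t^2=\sigma^2+v_t,\qquad a_t=\Sigma_tX_t/s_t .
\]
Given the past, $X_t$ and $A_t$, there is a standard normal variable $Z_t$ with
\begin{equation}\label{eq:update}
 U_t=\mu+X_t^\top\widehat\gamma_t+s_tZ_t,\qquad
 \widehat\gamma_{t+1}=\widehat\gamma_t+A_ta_tZ_t .
\end{equation}

For a sequence $\delta_d\to0$, call round $t$ \emph{typical} if
\[
 |v_t-\rho|\le\delta_d
 \qquad\text{and}\qquad
 |X_t^\top\Sigma_t\widehat\gamma_t|\le2\sqrt{\log T}\,\|\widehat\gamma_t\|/d .
\]
The matrix $\Sigma_t$ has eigenvalues at most $\rho/d$, and at least $d-i_t$ of
them equal $\rho/d$. The vector $X_t$ is independent of the past. While
$i_t\le N=o(d)$, the variable $v_t$ thus lies between variables distributed as
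$\rho\chi^2_{d-N}/d$ and $\rho\chi^2_d/d$. The second condition fails with
probability at most $2T^{-2}$. Since $\log T=o(d)$, chi-square tail bounds let us
choose $\delta_d$ so that all rounds with $i_t\le N$ are typical with probability
tending to one.

Modify the procedure so that it stops taking treated outcomes at the first round
that is not typical or has $i_t=N$. The modified wealth becomes negative only if
the original wealth does. It remains to show that the modified procedure sees $N$
outcomes with probability tending to zero.

\textit{Step 2: bound the speed of learning.}
In every treated round,
\[
 \|a_t\|^2\le\frac\rho d\cdot\frac{v_t}{s_t^2}\le\frac{\rho^2+o(1)}d .
\]
By \eqref{eq:update} and Doob's inequality,
$\Ebb\max_t\|\widehat\gamma_t\|^2=O(N/d)$. Moreover,
\[
 \|\widehat\gamma_t\|^2=\sum_{j<t}A_j\|a_j\|^2
 +\sum_{j<t}A_j\big\{\|a_j\|^2(Z_j^2-1)+2\widehat\gamma_j^\top a_jZ_j\big\}.
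\]
The second sum is a martingale. Treated rounds are typical and number at most $N$,
so its variance is at most a constant times
\[
 \frac N{d^2}\Big(1+\log T\cdot\Ebb\max_t\|\widehat\gamma_t\|^2\Big)
 =O\Big\{\frac{m^2}{d^2}\Big(\frac1m+\frac{\log T}d\Big)\Big\}=o(m^2/d^2).
\]
Since $2L=d/m$, Doob's inequality gives, uniformly in $t$,
\begin{equation}\label{eq:speed}
 2L\|\widehat\gamma_t\|^2\le\rho^2i_t/m+o_\Pbb(1).
\end{equation}

\textit{Step 3: bound the cost of each treatment.}
Let $z^2=2L+4\log L$. The expected number of rounds with
$X_t^\top\widehat\gamma_t>z\|\widehat\gamma_t\|$ is at most
$2Te^{-z^2/2}=2d/L^2=o(m)$. Consider any other treated round. We have
$s_t=1+o(1)$ and $z^2/(2L)\to1$. By \eqref{eq:update} and \eqref{eq:speed}, the
conditional null probability is
\[
 \Phi\Big(-\frac{\mu+X_t^\top\widehat\gamma_t}{s_t}\Big)
 \ge\alpha+\psi(i_t/m)-o_\Pbb(1),
\]
uniformly over these rounds. The difference between $V_T$ and the sum of the
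conditional null probabilities of the online treated units is a martingale with
variance at most $N$. On the event that $N$ outcomes are seen, we obtain
\[
 V_T-\alpha R_T\ge\sum_{i=n}^{N-1}\psi(i/m)-o_\Pbb(m)
 =m\{\omega^\star(\nu)-o_\Pbb(1)\}.
\]
The right side exceeds $w$ with probability tending to one. Validity therefore
forces the probability of this event to zero.

Finally, the regret of never treating is of order $T$, and each treatment changes
the regret by at most one. Since $m=o(T)$, the claim about regret follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
It suffices to argue along an arbitrary sequence of laws in the model.

\textit{Step 1: estimate the reference.}
Assign control to the first $N_b=\lceil(Td\log T)^{1/2}\rceil=o(T)$ arrivals, and
let $\widehat b$ be the least-squares fit. Its coefficient error is
$O_\Pbb(\sqrt{d/N_b})$. Put $r=(d\log T/N_b)^{1/4}\to0$ and
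$\bar b=\widehat b+r$. The Gaussian maximal inequality gives
$\max_{N_b<t\le T}|\widehat b(X_t)-b_0(X_t)|=O_\Pbb(r^2)$. With probability
tending to one, therefore, $\bar b(X_t)\ge b_0(X_t)$ at all these times.

From now on, compute the excess outcomes, null indicators and wealth with
$\bar b$, and use the safeguard of Algorithm~\ref{alg:sfss}. This makes the
procedure asymptotically valid. Given $\bar b$, the new excess outcomes follow the
same linear model, with $(\mu,\gamma)$ perturbed by $o_\Pbb(1)$ in norm. We keep
the notation $U,\mu,\gamma$ for the perturbed quantities. We analyze the remaining
steps on an infinite stream without the safeguard, and show that it acts with
probability tending to zero.

\textit{Step 2: treat the most extreme arrivals.}
Let $p=dL/T$, and define $z$ by $\Phi(-z)=p$. Then $z^2/(2L)\to1$. If
$\nu>\nu^\star$, set $J=0$ and $\tau=0$. Otherwise, fix
$0<\tau<\omega-\omega^\star(\nu)$ and an integer $J$ with $\nu+J\tau>\nu^\star$.

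We maintain a vector $\Gamma$, initially zero, and its direction
$u=\Gamma/\|\Gamma\|$, with $u=0$ when $\Gamma=0$. After a batch of treated units
with average excess outcome $\bar U$, we add to $\Gamma$ the vector
\[
 G=\sum_{i\in\text{batch}}(U_i-\bar U)(I_d-uu^\top)X_i .
\]
If $\nu>0$, the treated historical units form an initial batch. We then take $J$
online batches. Each consists of the next $\lceil\tau m\rceil$ arrivals with
$X^\top u\ge z$, or of the next $\lceil\tau m\rceil$ arrivals if $u=0$. This takes
$O_\Pbb(m/p)=o_\Pbb(T)$ rounds.

We claim that, after batches of total size $N'$,
\begin{equation}\label{eq:induct}
 \Gamma^\top\gamma=N'\{\rho+o_\Pbb(1)\},\qquad
 \|\Gamma\|^2=N'd\{1+o_\Pbb(1)\}.
\end{equation}
These relations imply $u^\top\gamma=o_\Pbb(1)$ and
$z\,u^\top\gamma=\rho\sqrt{N'/m}+o_\Pbb(1)$. They are trivial for $N'=0$. Suppose
that they hold before a batch of size $b\asymp m$, and condition on $u$. Let
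$\gamma^\perp=(I_d-uu^\top)\gamma$ and $f=\gamma^\perp/\|\gamma^\perp\|$, so that
$\|\gamma^\perp\|^2\to\rho$. The units in the batch are i.i.d., and
\[
 U=\mu+z\,u^\top\gamma+(u^\top\gamma)(X^\top u-z)
 +\|\gamma^\perp\|X^\top f+\sigma e_1 .
\]
Selection leaves the component of $X$ orthogonal to $u$ standard normal. If
$u\ne0$, the overshoot $X^\top u-z$ has second moment at most $2/z^2$. The third
term is thus negligible in mean square, and the last two terms are jointly normal
with variance tending to one. It follows that
\begin{equation}\label{eq:batch}
 \Pbb(U\le0\mid u,\text{ selected})=\alpha+\psi(N'/m)+o_\Pbb(1).
\end{equation}
The law of large numbers also gives $\sum_i(U_i-\bar U)^2=b\{1+o_\Pbb(1)\}$ and
$G^\top f=b\{\sqrt\rho+o_\Pbb(1)\}$. Hence $G^\top\gamma=b\{\rho+o_\Pbb(1)\}$.

The components of the $X_i$ orthogonal to both $u$ and $f$ are independent of the
$U_i$. Given the $U_i$, the corresponding component of $G$ is therefore a centered
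isotropic Gaussian vector in $d-1$ or $d-2$ dimensions, with coordinate variance
$\sum_i(U_i-\bar U)^2$. Since $b=o(d)$, we get $\|G\|^2=bd\{1+o_\Pbb(1)\}$. As $G$
is orthogonal to $\Gamma$, this proves \eqref{eq:induct} by induction.

By \eqref{eq:batch} and Doob's inequality, the wealth during the batches falls
below $w$ by at most
\[
 \tau m\sum_{j=0}^{J-1}\{\psi(\nu+j\tau)\}_++o_\Pbb(m)
 \le m\{\omega^\star(\nu)+\tau\}+o_\Pbb(m).
\]
Here we used that $\psi$ is decreasing and at most one. If $J\ge1$, the minimum
wealth thus tends to infinity in probability. If $J=0$, the wealth remains
$w\to\infty$.

\textit{Step 3: earn.}
Take $\{x:x^\top u\ge z\}$ as the seed. It has mass $p$. By \eqref{eq:batch}, its
null probability converges to $\alpha+\psi(\nu+J\tau)<\alpha$. Put
$N_1=\lceil d\sqrt L\rceil$, and treat the seed until the wealth reaches $3N_1$.
By Lemma~\ref{lem:wealth}, the wealth falls below one with probability tending to
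zero. The step takes $O_\Pbb(N_1/p)=O_\Pbb(T/\sqrt L)$ rounds.

\textit{Step 4: learn and deploy.}
Treat the next $2N_1=o(T)$ arrivals, which leaves wealth at least $N_1$. Since
$N_1/d\to\infty$, least squares on the first half gives a unit vector $\widehat u$
with $\|\widehat u-\gamma/\|\gamma\|\|=o_\Pbb(1)$. Let $\Delta(c)$ be the surplus
of the rule $\ind\{x^\top\widehat u\ge c\}$. It converges in probability,
uniformly in $c$, to
\[
 \Delta_\infty(c)=\int_c^\infty
 \Big\{\alpha-\Phi\Big(-\frac{\mu+\sqrt\rho\,y}\sigma\Big)\Big\}\varphi(y)\,dy,
\]
where $\mu$ now has its unperturbed value. The integrand changes sign once, from
negative to positive, and $\Delta_\infty(-\infty)=\alpha-\Phi(-\mu)<0$. Thus
$\Delta_\infty$ has a unique finite zero $c^\star$. It is increasing to the left of
$c^\star$ and positive to the right. The threshold of the oracle on the score
$x^\top\gamma/\|\gamma\|$, for the unperturbed $\gamma$, converges to $c^\star$.

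Let $\widehat\Delta(c)$ be the empirical surplus on the second half. By (F4),
$\sup_c|\widehat\Delta(c)-\Delta(c)|=O_\Pbb(N_1^{-1/2})$. Let $\widehat c$ be the
smallest observed score with $\widehat\Delta(\widehat c)\ge2N_1^{-1/4}$, or
$\infty$ if there is none. Then $\widehat c\to c^\star$ in probability, and
$\Delta(\widehat c)\ge N_1^{-1/4}$ with probability tending to one. Use the rule
$\ind\{x^\top\widehat u\ge\widehat c\}$ from then on. By Lemma~\ref{lem:wealth},
the wealth falls below one with conditional probability at most
$\exp\{-8(N_1-1)N_1^{-1/4}\}\to0$.

Deployment starts after $o_\Pbb(T)$ rounds, and the deployed rule differs from the
oracle on a set of mass $o_\Pbb(1)$. Hence
$T^{-1}\sum_{t\le T}\Ebb|A_t-A_t^\star|\to0$, which also bounds $\Regret_T/T$. The
oracle has marginal FDR $\alpha$ and limiting treatment rate $\Phi(-c^\star)>0$.
The law of large numbers therefore gives $V_T/(R_T\vee1)\to\alpha$ in probability,
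and bounded convergence gives $\FDR_T\to\alpha$.
\end{proof}

\end{document}
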